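# Exchangeable Random Structures Have Finite Block Models Exactly When Their Connection Rank Is Finite

Claude

*Autonomous unpublished manuscript*

**Abstract**

A non-recursive relational Bayesian network is a finite description of an exchangeable distribution on countably infinite structures. We ask which exchangeable distributions have descriptions of this kind. For a finite vocabulary of arity at most $k$, we prove that three conditions are equivalent. The first is that a single matrix of probabilities of finite substructures, the connection matrix of order $5k$, has finite rank. The second is that the distribution is generated by a block model with finitely many hidden states on sets of at most $k$ elements. The third is that it is defined by a quantifier-free network that may use hidden relations, real constants and an order on the domain. We also show that among the block models that may use the order there is a smallest one, unique up to isomorphism. For fixed $k\ge2$, equivalence of explicitly listed models with rational weights is polynomial-time Turing equivalent to graph isomorphism.

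## 1 INTRODUCTION

Every distribution of finitely many finite-valued random variables can be written as a Bayesian network. Relational models come with no such guarantee. A relational Bayesian network, or RBN (Jaeger 1997), is a finite object. Jaeger (1998) showed that in the non-recursive case it defines a distribution on countably infinite structures for which queries can be answered exactly. One would like to know which infinite random structures can be specified by finite means of this kind, and how far the specification is determined by the distribution.

Both questions are difficult because of hidden relations. Jaeger (1998, section 2.2) observed that a network becomes more expressive when it may contain auxiliary relations that are summed out at the end. As an example, let $h$ be a hidden random graph with edge probability $1/2$, and let $b$ be an independent hidden attribute with probability $\theta$. For distinct $u,v,w$ let the visible relation be

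$$r(u,v,w)=h(u,v)+h(v,w)+h(u,w)+\mathit{majority}(b(u),b(v),b(w)) \pmod 2. \tag{1}$$

The distribution of $r$ does not depend on $\theta$. Indeed, $h'(u,v)=h(u,v)+b(u)b(v)$ is again a random graph with edge probability $1/2$, and $r$ is the parity of $h'$ on a triangle. So $b$ is redundant, although $r$ depends on it. The relation $h$, on the other hand, cannot be replaced by finitely many hidden attributes of single elements, with triples drawn independently given these. The parity constraint on four elements would force every triple to be determined by the attributes, leaving only $2^{O(n)}$ structures on $n$ elements instead of $2^{\binom{n-1}{2}}$. Yet even the whole infinite relation $r$ says nothing about any single atom $h(u,v)$.

Every exchangeable distribution can be generated from continuous hidden variables (Hoover 1979, Aldous 1981). For graphs, results of Freedman, Lovász and Schrijver (2007) and Lovász and Szegedy (2010) tell us when finitely many hidden classes suffice: certain *connection matrices* must have finite rank. In the models they characterize, different edges interact only through the classes of single vertices. From arity three on there are also hidden variables like $h$, which sit on pairs or larger sets and need not be recoverable from the structure.

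In this paper we show that finite rank is the right criterion in every arity (theorem 2.7). It characterizes the exchangeable distributions of quantifier-free RBNs that may compare their arguments in an order. It also characterizes those of order-free block models with hidden states on sets of elements. We then show that each such distribution has a unique smallest ordered block model (theorem 5.4), and determine the complexity of deciding whether two models are equivalent (theorem 5.5).

## 2 NETWORKS AND BLOCK MODELS

### 2.1 THE BASIC FRAMEWORK

Throughout, $S$ is a finite relational vocabulary, and $k\ge1$ is an upper bound on its arities. Nullary relations are allowed. A set is *small* if it has at most $k$ elements. We write $\omega=\{1,2,\ldots\}$, $[n]=\{1,\ldots,n\}$, and $X|W$ for the substructure of $X$ on $W$. A distribution $P$ on $S$-structures with domain $\omega$ is *exchangeable* if it is invariant under permutations of $\omega$. Its finite marginals then define a distribution on every countable domain, which we also call $P$.

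An RBN lists the symbols of a finite vocabulary $S'\supseteq S$ in some order. For each symbol $r$ it has a formula that computes the probability of each atom $r(\boldsymbol d)$ from the interpretations of earlier symbols. Given these, the atoms of $r$ are independent. Formulas may aggregate over the whole domain with combination functions such as noisy-or and max. The symbols in $S'\setminus S$ are *hidden*, and we say that the network *defines* its marginal distribution on $S$. All networks in this paper are non-recursive.

**Definition 2.1** A network is *local* if the probability of $r(\boldsymbol d)$ is a function of the equalities among the components of $\boldsymbol d$, and of those atoms of earlier relations whose arguments all occur in $\boldsymbol d$. In an *ordered local* network the function may also depend on the order of the components of $\boldsymbol d$. Its values may be arbitrary reals in $[0,1]$.

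Local networks are the quantifier-free ones. We need general networks only through the following result.

**Theorem 2.2** (Jaeger 1998, theorem 4.7) For every admissible RBN there is a local network over the same vocabulary with the same distribution on $\omega$.

Admissibility is a measurability condition on combination functions. It holds for noisy-or and max. For networks that use these two functions and rational constants, Jaeger's construction is effective and gives rational values.

### 2.2 BLOCK MODELS

A local network can be sampled by first deciding all atoms on single elements, then all atoms on pairs, and so on. We now describe such processes without reference to a hidden vocabulary.

**Definition 2.3** A *system* on a countable set $D$ has a finite set of *states* for every small $I\subseteq D$. A state $\sigma$ on $I$ has

(i) a *restriction* $\sigma|J$, which is a state on $J$, for each $J\subseteq I$, where $\sigma|I=\sigma$ and $(\sigma|J)|K=\sigma|K$;

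(ii) a *visible* $S$-structure on $I$, whose substructure on $J$ is the visible structure of $\sigma|J$;

(iii) a real *weight* $p(\sigma)>0$.

A *configuration* on a downward closed family of small sets is a choice of one state for each set, consistent with restrictions. A *boundary* of $I$ is a configuration on the proper subsets of $I$. For every boundary of $I$, the weights of the states on $I$ having that boundary must sum to 1.

A system generates a random configuration. We go through the small sets by increasing size and choose for each, independently and according to the weights, a state with the boundary already generated. On a finite domain, any order in which subsets come first gives the same distribution. The visible structures combine to a random $S$-structure on $D$. An *isomorphism* between two systems on $D$ consists of bijections between their states on each $I$ that preserve restrictions, visible structures and weights.

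**Definition 2.4** A *block model* $L$ assigns a system $L(D)$ to every countable set $D$. Every injection $D\to D'$ must identify $L(D)$ with the part of $L(D')$ on its image, compatibly with composition of injections. An *ordered block model* is defined in the same way, with linearly ordered sets and increasing injections.

Either kind of model is specified by finite data, namely the states on $\emptyset,[1],\ldots,[k]$ and the maps between them. An isomorphism of models must also preserve these maps. Every block model is an ordered block model. Two models are *equivalent* if they generate the same distribution of visible structures on $\omega$.

A system on an ordered set can be presented by *tables*. Fix finite label sets $C_0,\ldots,C_k$. The table of a small set $I$ gives a distribution $p_I(\cdot\mid\tau)$ on $C_{|I|}$ for every labeling $\tau$ of the proper subsets of $I$. A labeling of a downward closed family is *possible* if each label has positive probability given the labels below it. The states on $I$ are the possible labelings of the subsets of $I$. If the tables depend only on $|I|$, with subsets identified by position, and the labels carry consistent visible structures, we obtain an ordered block model.

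**Lemma 2.5** A distribution is generated by an ordered block model iff it is defined by an ordered local network whose relations have arity at most $k$.

**Proof:** Given a network, take as states on $I$ the $S'$-structures on $I$ of positive probability. The weight of a state is the product of the probabilities that the network assigns to the truth values of the atoms whose set of arguments is exactly $I$. By locality, this model generates the distribution of the network.

Given a model, number the states over each boundary. Introduce hidden $j$-ary relations $h_{j,1},h_{j,2},\ldots$, true only on increasing tuples, where $h_{j,c}$ says that state number $c$ is chosen. It has probability 0 if an earlier number was chosen. Otherwise it has the conditional probability of number $c$ given that no earlier number was chosen. The visible relations are read off from the hidden ones. □

### 2.3 THE RANK CRITERION

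**Definition 2.6** Let $X$ have the exchangeable distribution $P$. The rows and columns of the *connection matrix* $M_n$ are indexed by the $S$-structures with domains $[n+a]$, $a\ge0$. For $\mathscr M$ on $[n+a]$ and $\mathscr M'$ on $[n+a']$, the entry is the probability that $X|[n+a]=\mathscr M$ and that the substructure of $X$ on $[n]\cup\{n+a+1,\ldots,n+a+a'\}$, renumbered in increasing order, is $\mathscr M'$. The rank of $M_n$ is denoted $r_n$.

Thus $r_n$ measures the dependence between two samples that share $n$ elements. The following is our main result.

**Theorem 2.7** Let $S$ be a finite vocabulary of arity at most $k$, where $k\geq 1$. For an exchangeable distribution $P$ on $S$-structures over $\omega$ the following are equivalent.

(a) $r_{5k}$ is finite.

(b) $r_n$ is finite for all $n$.

(c) $P$ is generated by a block model.

(d) $P$ is generated by an ordered block model.

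(e) $P$ is defined by an ordered local network whose relations have arity at most $k$.

The implications (b)⇒(a) and (c)⇒(d) are trivial, and (d)⇔(e) is lemma 2.5. For (d)⇒(b), the two samples in definition 2.6 are independent given the configuration $\sigma$ on the small subsets of $[n]$. Hence

$$M_n(\mathscr M,\mathscr M')=\sum_\sigma \Pr(\sigma)\Pr(\mathscr M\mid\sigma)\Pr(\mathscr M'\mid\sigma),$$

and $r_n\le 2^{O(n^k)}$. We prove (a)⇒(d) in section 4 and (d)⇒(c) in section 6.

Since (b) does not mention $k$, hidden relations of larger arity never help. The theorem also shows that the ranks are either infinite from $n=5k$ on, or at most $2^{O(n^k)}$.

**Example 2.8** In a uniformly random linear order, the element 1 lies above $a+a'$ given elements with probability $1/(a+a'+1)$. Sums of rows and columns of $M_1$ therefore form the Hilbert matrix, and $r_1=\infty$. No admissible RBN and no ordered local network defines this distribution.

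A uniformly random tournament has a block model. It shows that the order cannot simply be dropped from (e). In a local network without order, the structure on $\{1,2\}$ has positive probability of being invariant under exchanging 1 and 2: as long as it is invariant, exchanged atoms have equal probabilities and can receive equal values.

## 3 LATENT VARIABLES

This section collects the tools for passing from a distribution to continuous hidden variables, and from there to finite tables.

We use the domain $\mathbb Q$, so that new points can be inserted anywhere. Let $\xi_K$, for small $K\subset\mathbb Q$, be independent and uniform on $[0,1]$. For finite $W$, let $\xi_{\subseteq W}$ be the tuple of the $\xi_K$ with $K\subseteq W$, listed by the position of $K$ in $W$. The tuple $\xi_{\subsetneq I}$ is defined likewise. Functions of these variables are identified when they agree almost everywhere.

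**Theorem 3.1** (Kallenberg 2005, chapter 7, representation of contractable arrays) Let $Y_I\in C_{|I|}$ be random labels of the small subsets of $\mathbb Q$. Suppose that the distribution of $(Y_I)_{I\subseteq W}$ depends only on $|W|$, with subsets identified by position. Then there are Borel functions $f_j$ such that the array

$$\big(f_{|I|}(\xi_{\subsetneq I},\xi_I)\big)_I \tag{2}$$

has the same distribution as $(Y_I)_I$.

For small $I$, let $E_I$ be the conditional expectation that integrates out all $\xi_K$ with $K\supseteq I$.

Let $I\subseteq W$. For each $i\in I$ choose a point $i'>i$ that lies below all larger elements of $W$. For $T\subseteq I$, let $W^T$ and $I^T$ arise from $W$ and $I$ by replacing each $i\in T$ with $i'$. For a function $\phi$ of $\xi_{\subseteq W}$, let $\phi^T$ be the same function of $\xi_{\subseteq W^T}$. The next lemma is the standard box norm argument (see Gowers 2007).

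**Lemma 3.2** If $\phi$ is bounded and $E\prod_{T\subseteq I}\phi^T=0$, then $E_I\phi=0$.

**Proof:** This is trivial for $I=\emptyset$. Otherwise, for each $i\in I$ let $u_i$ be a function of $\xi_{\subseteq W}$, bounded by 1 in absolute value, that involves no $\xi_K$ with $i\in K$. If $U$ is any function with these two properties for $i$, the Cauchy–Schwarz inequality gives

$$(E[U\Phi])^2\le E\big[E[\Phi\mid \xi_K:i\notin K]^2\big]=E[\Phi\,\Phi^{\{i\}}].$$

Apply this once for each $i$, with $U$ the product of all copies of $u_i$ present at that stage. The result is

$$\Big|E\Big[\phi\prod_{i\in I}u_i\Big]\Big|^{2^{|I|}}\le E\prod_{T\subseteq I}\phi^T=0.$$

The products $\prod u_i$ span a dense subspace of the square integrable functions of the $\xi_K$ with $K\subseteq W$, $K\not\supseteq I$. □

For label functions as in (2), let $\pi_j(c\mid y)$ be the measure of $\{e\in[0,1]\mid f_j(y,e)=c\}$. We now choose finitely many representatives for each latent variable, taking care to avoid exceptional sets.

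**Lemma 3.3** For every finite $W\subset\omega$ let $Z_W$ be a null set of values of $\xi_{\subseteq W}$. There are tables $p_I$ on $\omega$, and numbers $x_{I,\sigma}$ for the possible labelings $\sigma$ of the subsets of $I$, with the following property. If $\sigma$ is a possible labeling of the small subsets of $W$, then the point $x_\sigma=(x_{I,\sigma|I})_{I\subseteq W}$ lies outside $Z_W$ and has the labels $\sigma$. Moreover, the distribution that $p_I$ prescribes under $\sigma$ is $\pi_{|I|}(\cdot\mid y)$, where $y$ is the part of $x_\sigma$ on the proper subsets of $I$.

**Proof:** We choose the numbers at random, by induction on $|I|$. For a possible labeling $\tau$ of the proper subsets of $I$, let $y=(x_{J,\tau|J})_{J\subsetneq I}$ and put $p_I(\cdot\mid\tau)=\pi_{|I|}(\cdot\mid y)$. For each label $c$ of positive probability, draw $x_{I,(\tau,c)}$ uniformly from $\{e\mid f_{|I|}(y,e)=c\}$. For other $\tau$ the table is arbitrary.

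Fix $W$ and $\sigma$. As long as $\sigma$ remains possible, each coordinate of $x_\sigma$ has a density given the earlier coordinates. So the event that $\sigma$ is possible and $x_\sigma\in Z_W$ has probability 0. There are only countably many pairs $W,\sigma$. □

These tables depend on $I$. Ramsey's theorem removes the dependence, and this is where the order enters.

**Lemma 3.4** Given tables $p_I$ on $\omega$, there are tables depending only on $|I|$ whose restriction to $[n]$ is, for every $n$, a limit of restrictions of the given tables to $n$-element subsets of $\omega$.

**Proof:** For each size, the tables lie in a compact subset of a Euclidean space. By Ramsey's theorem, for each $m$ there is a set of $m+k$ elements on which the tables of subsets of equal size differ by at most $1/m$. Pass to a subsequence along which these tables converge. □

Note that a labeling of a finite family that is possible for the limit tables is also possible for all sufficiently close approximations.

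## 4 FINITE RANK: EXISTENCE OF A MODEL

In this section $P$ is exchangeable and $r_{5k}<\infty$. By theorem 3.1 we may assume that $X$ is a structure on $\mathbb Q$ with distribution $P$ in which each $X|I$, for small $I$, is given by (2).

We want to divide the values of $\xi_I$ into finitely many classes, depending on $\xi_{\subsetneq I}$, so that only the class matters. As example (1) shows, we cannot expect to read the class off from $X$. We therefore first find classes that account for the influence of $\xi_I$ on certain conditional expectations involving $2|I|$ further points. Lemma 3.2 then shows that they account for its influence on any number of points.

### 4.1 ALGEBRAS OF CONDITIONAL EXPECTATIONS

For finite $W\subset\mathbb Q$, let $\mathcal A_W$ be the space of all functions

$$E[\,g(X|(W\cup B))\mid \xi_{\subseteq W}\,], \tag{3}$$

where $B$ is finite and disjoint from $W$, and $g$ is a real function on structures. The function (3) depends on $B$ only through its position relative to $W$. So $B$ can be moved away from any given finite set. Increasing bijections $W\to W'$ carry $\mathcal A_W$ to $\mathcal A_{W'}$.

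**Lemma 4.1**

(a) $\mathcal A_W$ is an algebra containing the constants, and its dimension is $r_{|W|}$.

(b) If $W\subseteq W'$, then $\mathcal A_W\subseteq\mathcal A_{W'}$, and $E[\,\cdot\mid\xi_{\subseteq W}]$ maps $\mathcal A_{W'}$ into $\mathcal A_W$.

(c) If $|W|\le5k$, then every subalgebra of $\mathcal A_W$ containing the constants consists of the functions that are constant on the cells of some finite partition.

(d) If $|W|\le 5k$ and $I\subseteq W$ is small, then $E_I$ maps $\mathcal A_W$ into itself.

**Proof:** For disjoint $B,B'$, the structures $X|(W\cup B)$ and $X|(W\cup B')$ are independent given $\xi_{\subseteq W}$. Hence the product of two functions (3) is again of that form. By exchangeability, when the $g$ are indicators of single structures, the inner products of these functions are the entries of $M_{|W|}$. This proves (a).

For the inclusion in (b), choose $B$ disjoint from $W'$. The second claim is the tower property.

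By (a) and (b), the algebras in (c) have finite dimension. Each of their elements therefore satisfies a polynomial equation. It takes finitely many values, and the indicators of its level sets are polynomials in it. The level sets of a basis generate the required partition.

For (d), let $\mathcal A^0=\{\phi\in\mathcal A_W\mid E_I\phi=\phi\}$. It suffices to show that $E_I\phi=0$ for each $\phi\in\mathcal A_W$ orthogonal to $\mathcal A^0$. Put

$$\psi=E\Big[\prod_{\emptyset\ne T\subseteq I}\phi^T\;\Big|\;\xi_{\subseteq W}\Big].$$

By (a) and (b), $\psi\in\mathcal A_W$. No $W^T$ with $T\neq\emptyset$ contains $I$, so $\psi\in\mathcal A^0$. Thus $E\prod_{T\subseteq I}\phi^T=E[\phi\psi]=0$, and lemma 3.2 applies. □

### 4.2 FINITELY MANY CLASSES

A *frame* of $I=\{i_1<\cdots<i_j\}$ is a set of $2j$ points placed as

$$b_1^-<i_1<b_1^+<b_2^-<i_2<\cdots<i_j<b_j^+.$$

Given a label $Y_I$ that is a function of $\xi_{\subseteq I}$, let $R_I$ be the conditional expectation given $Y_I$ and all $\xi_K$ with $K\ne I$. It averages over the values of $\xi_I$ that give the same label. The equation $R_I\phi=\phi$ says that $\phi$ depends on $\xi_I$ only through $Y_I$.

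**Lemma 4.2** There are labels $Y_I$ of the form (2), with finitely many values and with $X|I$ as a component, for which the following holds. If $B$ is a frame of $I$, and $\phi\in\mathcal A_{I\cup B}$ involves no $\xi_K$ with $K\supsetneq I$, then $R_I\phi=\phi$.

**Proof:** The functions $\phi$ in question form a subalgebra. By lemma 4.1(c), they are all functions of a single member $h$, which has finitely many values, say $s$. Write $h=h(y,e,z)$, where $y=\xi_{\subsetneq I}$, $e=\xi_I$, and $z$ collects the remaining variables.

Let $B'$ be a second frame, disjoint from $B$. Its variables $z'$ are an independent copy of $z$. Consider

$$d(y,z,z')=\int_0^1\big(h(y,e,z)-h(y,e,z')\big)^2\,de.$$

The set $I\cup B\cup B'$ has at most $5k$ elements, so $d\in\mathcal A_{I\cup B\cup B'}$ by lemma 4.1(d). Hence there is a $\delta>0$ such that almost surely $d=0$ or $d\ge\delta$. The indicator of $d=0$ belongs to the same algebra. By lemma 4.1(b), the function

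$$q(y,z)=\Pr_{z'}\big(d(y,z,z')=0\big)$$

belongs to $\mathcal A_{I\cup B}$, and so it also has finitely many values.

We claim that $q>0$ almost surely. Partition the separable space $L^2[0,1]$ into countably many Borel pieces of squared diameter less than $\delta$. For fixed $y$ and almost every $z$, the function $h(y,\cdot,z)$ lies in a piece that contains $h(y,\cdot,z')$ with positive probability. For such $z'$ we have $d<\delta$, and hence almost surely $d=0$.

It follows that $q\ge\eta$ almost surely, for a constant $\eta>0$. So for almost every $y$, the random element $h(y,\cdot,z)$ of $L^2[0,1]$ is concentrated on at most $1/\eta$ functions. These divide $[0,1]$ into at most $s^{1/\eta}$ classes, up to null sets.

It remains to number the classes measurably. By Fubini's theorem we can fix a sequence $z_1,z_2,\ldots$ such that, for almost every $y$, the $h(y,\cdot,z_n)$ are exactly these functions. Let $c(y,e)$ be the lexicographic rank of $(h(y,e,z_n))_n$ among the sequences that occur for a set of $e$ of positive measure. Put $c=1$ on the exceptional null set, and let $Y_I=(X|I,c(y,e))$. Then $R_Ih=h$, and likewise for every function of $h$. □

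We fix these labels for the rest of the section.

**Lemma 4.3** Let $W\supseteq I$ be any finite set, let $g$ be a function of $X|W$, and let $V$ arise from $g$ by integrating out all $\xi_K$ with $K\supsetneq I$. Then $R_IV=V$.

**Proof:** Use the notation of lemma 3.2, let $O=I\cup\{i'\mid i\in I\}$, and put

$$Q=E\Big[\prod_{T\subseteq I}V^T\;\Big|\;\xi_{\subseteq O}\Big].$$

A set $K$ with $I^T\subsetneq K\subseteq W^T$ is contained neither in $O$ nor in any other $W^{T'}$. We may therefore replace each $V^T$ by $g^T$ in this formula, and so $Q\in\mathcal A_O$.

The function $Q$ involves only variables $\xi_K$ with $K$ contained in one of the sets $W^T\cap O=I^T$. For each $T$, the set $O\setminus I^T$ is contained in a frame of $I^T$. Lemma 4.2 thus gives $R_{I^T}Q=Q$ for all $T$.

The operator $R_{I^T}$ integrates over $\xi_{I^T}$, with a kernel that depends only on $\xi_{\subseteq I^T}$. It commutes with integration over the variables outside $\xi_{\subseteq O}$, and it acts only on the factor $V^T$. For $\Delta=V-R_IV$ we obtain

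$$E\Big[\prod_{T\subseteq I}\Delta^T\;\Big|\;\xi_{\subseteq O}\Big]=\Big(\prod_{T\subseteq I}(1-R_{I^T})\Big)Q=0.$$

Let $u$ be any bounded function of $\xi_I$. All $u^T$ are functions of $\xi_{\subseteq O}$, so $E\prod_T(u\Delta)^T=0$. By lemma 3.2, $E_I(u\Delta)=0$. Since $\Delta$ involves no $\xi_K$ with $K\supsetneq I$, this says that $\int u\Delta\,d\xi_I=0$ almost surely. Letting $u$ range over a countable dense set gives $\Delta=0$. □

### 4.3 CONSTRUCTING THE MODEL

**Proof of theorem 2.7, (a)⇒(d):** Fix a finite $W\subset\omega$. For $-1\le j\le k$, let $\mu_j$ be the conditional distribution of the array $(X|I)_{I\subseteq W}$, indexed by small sets, given the $\xi_K$ with $K\subseteq W$ and $|K|\le j$. Then $\mu_{-1}$ is given by $P$, and $\mu_k$ is the point mass at the visible components of the labels.

Let $|I|=j$. Each probability under $\mu_j$ arises from a function $V$ as in lemma 4.3 by integrating out variables of sets larger than $I$. Hence $R_I\mu_j=\mu_j$. The operators $R_I$ for different $I$ of size $j$ commute. Writing $\xi_{<j}$ for the variables of smaller subsets of $W$, we therefore have, almost surely,

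$$\mu_j=\nu_j\big(\xi_{<j},(Y_I)_{|I|=j}\big) \tag{4}$$

for some Borel function $\nu_j$. Consequently, almost surely,

$$\mu_{j-1}=\sum_{(c_I)}\nu_j\big(\xi_{<j},(c_I)\big)\prod_{|I|=j}\pi_j(c_I\mid\xi_{\subsetneq I}). \tag{5}$$

Let $Z_W$ be the null set where (4) or (5) fails for some $j$, and apply lemma 3.3. Let $\sigma$ be the random labeling generated on $W$ by the resulting tables. Its labels below size $j$ determine the coordinates of $x_\sigma$ below size $j$. Given these, the labels of size $j$ are independent with distributions $\pi_j$. By (4) and (5),

$$E\,\mu_j(x_\sigma)=E\,\mu_{j-1}(x_\sigma).$$

Hence $E\,\mu_k(x_\sigma)=\mu_{-1}$. This means that the tables generate $P$ on every finite $W\subset\omega$.

The distribution generated on $n$ elements is continuous in the tables. So the limit tables of lemma 3.4 also generate $P$. In particular, their possible labelings carry consistent visible structures, and they form an ordered block model. □

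## 5 UNIQUENESS OF THE MODEL

In this section "model" means ordered block model, and models that are compared have the same $S$ and $k$. The visible distribution need not be exchangeable, and $k=0$ is allowed.

### 5.1 REDUCED MODELS

**Definition 5.1** Let $\sigma,\sigma'$ be states on $I$ with the same boundary. A *context* consists of a finite linear order $W\supseteq I$ and a configuration $\rho$, extending that boundary, on the small subsets of $W$ that do not contain $I$. The states are *twins* if, in every context, the visible structure on $W$ has the same distribution given $\rho,\sigma$ as given $\rho,\sigma'$. A model is *reduced* if no two distinct states are twins.

The states on supersets of $I$ are not part of the context. This is why, in example (1), two states of an element that differ only in $b$ are twins.

**Lemma 5.2** Let $\sigma\ne\sigma'$ be twins. Add the weight of $\sigma'$ to that of $\sigma$, and delete $\sigma'$ together with all states that have it as a restriction. The result is an equivalent model.

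**Proof:** The weights over each remaining boundary still sum to 1. Fix a finite $W$, and list its subsets of the relevant size as $I_1,\ldots,I_m$. Let process $t$ run the old model, except that $\sigma'$ is replaced by $\sigma$ whenever it is drawn on one of $I_1,\ldots,I_t$.

To compare processes $t-1$ and $t$, first generate the states on all sets that do not contain $I_t$. These have the same distribution in both. The states on proper supersets of $I_t$ are drawn with the old weights, so by definition 5.1 the replacement on $I_t$ does not change the visible distribution. Process 0 is the old model and process $m$ is the new one. □

A *coupling* of models $L,L'$ is a model $\hat L$ whose states are pairs $(\alpha,\beta)$ of states of $L$ and $L'$ with the same visible structure, restricted componentwise. We require that over each boundary $(\tau,\tau')$ of $\hat L$, the weights form a joint distribution whose marginals are the weights of $L$ over $\tau$ and those of $L'$ over $\tau'$.

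**Lemma 5.3** Equivalent models have a coupling.

**Proof:** Draw a visible structure on $\mathbb Q$ from the common distribution. Then draw configurations $(\alpha_I)$ of $L$ and $(\beta_I)$ of $L'$ independently from their conditional distributions given that structure. The joint distribution is invariant under order automorphisms of $\mathbb Q$. By theorem 3.1 we may assume that the labels $Y_I=(\alpha_I,\beta_I)$ have the form (2).

Fix a state $\alpha$ of $L$ on $I$ with boundary $\tau$, and let

$$\phi=1[\alpha_I=\alpha]-p(\alpha)\,1[(\alpha_J)_{J\subsetneq I}=\tau].$$

Take $W=I$ in lemma 3.2. Given the states of $L$ on all sets smaller than $I$, the functions $\phi^T$ are independent with mean 0. So $E\prod_T\phi^T=0$, and hence $E_I\phi=0$. Thus, for almost every $y$, the first marginal of $\pi_{|I|}(\cdot\mid y)$ is given by the weights of $L$ over the boundary determined by $y$. The same holds for $L'$.

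Apply lemma 3.3, letting $Z_W$ be the set where a marginal is wrong, or where the labels are not two configurations with the same visible structure. Every possible labeling of the proper subsets of $I$ is then a pair of boundaries. Over it, the table $p_I$ has the required marginals and is supported on pairs with the same visible structure. These properties pass to the limit tables of lemma 3.4, which therefore form a coupling. □

**Theorem 5.4** Every ordered block model is equivalent to a reduced one. Two reduced models are equivalent iff they are isomorphic. For every $j\le k$, the reduced model has the least number of states on $[j]$ among all equivalent ordered block models. It is the only one, up to isomorphism, that attains all these minima.

**Proof:** Lemma 5.2 only deletes states, so repeated application ends with a reduced model. All claims follow once we show that equivalent reduced models $L,L'$ are isomorphic.

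Let $\hat L$ be a coupling, and let $(\alpha,\beta)$ and $(\alpha',\beta)$ be states of $\hat L$ on $I$ with the same boundary. We show that $\alpha,\alpha'$ are twins. Let $(W,\rho)$ be a context for them. By the condition on marginals we can lift $\rho$, one set at a time, to a configuration $(\rho,\rho')$ of $\hat L$ that extends the common boundary.

Continue the process $\hat L$ from $(\rho,\rho')$ and $(\alpha,\beta)$. Its first component evolves as $L$ from $\rho,\alpha$, its second as $L'$ from $\rho',\beta$, and their visible structures agree. So $\rho,\alpha$ gives the same visible distribution as $\rho',\beta$. The same is true of $\rho,\alpha'$. Hence $\alpha$ and $\alpha'$ are twins, and $\alpha=\alpha'$.

By symmetry, the states of $\hat L$ over each boundary form the graph of a bijection, which must preserve weights. By induction on $|I|$, each state of $L$ has exactly one lift to $\hat L$, and so does each state of $L'$. Both projections are isomorphisms. □

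### 5.2 DECIDING EQUIVALENCE

Definition 5.1 refers to infinitely many contexts. It can nevertheless be tested, because it is itself an equivalence problem for simpler models.

**Theorem 5.5** Let ordered block models be given by explicit lists of states, with rational weights.

(a) The reduced model is computable, and equivalence is decidable.

(b) For every fixed $k\ge2$, equivalence is polynomial-time Turing equivalent to graph isomorphism.

**Proof:** Any finite datum attached to a state can be made visible, by adding relations that hold only on increasing tuples. For a state $\sigma$ of $L$ on $I$, with $|I|=j$, we define a model $L^\sigma$ with $k-j$ in place of $k$.

A state of $L^\sigma$ on an ordered set $B$ has two parts. The first places each element of $B$ in one of the $j+1$ gaps of $I$. This orders $I\cup B$, with the order of $B$ used inside a gap. The second is a state of $L$ on $I\cup B$ that restricts to $\sigma$. The single state on $\emptyset$ has weight 1. For $B\ne\emptyset$, the weight is the product of the weights of the restrictions to $J\cup B$ for $J\subseteq I$, divided by $j+1$ if $|B|=1$. We make visible the placement, the visible structure on $I\cup B$, and the restrictions to $J\cup B$ for $J\subsetneq I$.

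Thus $L^\sigma$ displays the part of a random context that can influence supersets of $I$, together with the visible structures on these supersets. For states $\sigma,\sigma'$ with the same boundary, the displayed part of the context has the same distribution, and each of its values has positive probability. Hence $\sigma,\sigma'$ are twins iff $L^\sigma$ and $L^{\sigma'}$ are equivalent.

To decide equivalence, reduce both models by lemma 5.2, testing for twins recursively, and test the results for isomorphism. Every recursive instance has a single state on $\emptyset$. Its own twin tests have $j\ge1$, and therefore a smaller $k$. So the recursion has depth at most $k+1$, which proves (a).

For fixed $k$, the model $L^\sigma$ has polynomial size, and each reduction needs polynomially many twin tests. Isomorphism of models is isomorphism of finite relational structures, which reduces to graph isomorphism. This gives one direction of (b).

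For the other, let $G$ be a nonempty graph. Give each element a uniformly chosen hidden vertex of $G$. Join two elements by a visible edge with probability $1$, $1/2$ or $0$ according as their vertices are adjacent, equal, or neither. Larger sets have one state over each boundary. This model is reduced: two vertices $u\neq v$ are distinguished by a context with one further element in state $u$. Two such models are isomorphic iff the graphs are. □

By Babai (2016), the problem in (b) can be solved in quasipolynomial time. With theorem 2.2 and lemma 2.5 we also obtain a complete invariant for networks.

**Corollary 5.6** From a non-recursive RBN with hidden relations, rational constants, noisy-or and max, one can compute the reduced model of the distribution it defines on $\omega$. Two such networks define the same distribution iff their reduced models, formed with a common $k$, are isomorphic.

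## 6 REMOVING THE ORDER

It remains to prove (d)⇒(c). Let $L$ be a reduced ordered block model whose distribution $P$ is exchangeable. Call a system on a countable set $D$ *standard* if it is isomorphic to $L(D,<)$ for some linear order $<$ of $D$. A standard system generates $P$. We first show that the choice of order is immaterial, and then that standard systems can be glued.

**Lemma 6.1** For any two linear orders $<,\prec$ of a countable set $D$, the systems $L(D,<)$ and $L(D,\prec)$ are isomorphic.

**Proof:** By König's lemma we may assume that $D$ is finite and nonempty. Define an ordered block model $L_<$ as follows. Every element receives a visible color, chosen uniformly from $D$. The elements are reordered by color according to $<$, with ties broken by their original order, and $L$ is run on the new order. Define $L_\prec$ likewise. Since $P$ is exchangeable, these models are equivalent.

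They are also reduced. Twins on $I$ would have the same colors, and so would be two states of $L$ on the reordered set $I$. If $I=\emptyset$, they are then twins in $L$. If $I\neq\emptyset$, every context of $L$ can be realized in the colored model. To do so, give each new point the color of an element of $I$ bordering its gap, and insert it next to that element on the appropriate side. So again they are twins in $L$, and hence equal.

By theorem 5.4, $L_<$ and $L_\prec$ are isomorphic. Evaluate the isomorphism on the domain $D$, and keep the states in which each element is its own color. □

**Lemma 6.2** Let $I\subset\mathbb Q$ be finite, $U=\mathbb Q\setminus I$, and $J_1,\ldots,J_s\subseteq I$. Automorphisms $g_t$ of the systems $L(J_t\cup U)$ that agree on their overlaps have a common extension to an automorphism of $L(\mathbb Q)$.

**Proof:** We use induction on $s$, the case $s=0$ being trivial. After composing with the inverse of an extension of $g_1,\ldots,g_{s-1}$, we may assume that these are identities. Then $g_s$ is the identity on $(J_t\cap J_s)\cup U$ for each $t<s$.

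Let $U_0\subset U$ be finite. There is an increasing injection $I\cup U_0\to J_s\cup U$ that fixes $J_s\cup U_0$ and moves the other points slightly, into $U$. Pull $g_s$ back along it. The resulting automorphism of $L(I\cup U_0)$ agrees with $g_s$ on $J_s\cup U_0$. For $t<s$ it is the identity on $J_t\cup U_0$, because this set is mapped into $(J_t\cap J_s)\cup U$. Now let $U_0$ exhaust $U$ and apply König's lemma. □

**Lemma 6.3** Let $U$ be countably infinite, and let $I$ be finite and disjoint from $U$. Suppose that standard systems $\Sigma_J$ on $J\cup U$ are given for all $J\subsetneq I$, and agree on their overlaps. Then they extend to a standard system on $I\cup U$.

**Proof:** Identify $I\cup U$ with $\mathbb Q$. By induction on $|J|$ we choose isomorphisms $\varphi_J:\Sigma_J\to L(J\cup U)$ that are compatible with restriction. Lemma 6.1 gives some isomorphism $\psi:\Sigma_J\to L(J\cup U)$. The automorphisms $\varphi_{J'}\psi^{-1}$ of $L(J'\cup U)$, for $J'\subsetneq J$, agree on their overlaps. By lemma 6.2 they extend to an automorphism $g$ of $L(J\cup U)$. Put $\varphi_J=g\psi$.

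Together, the $\varphi_J$ identify the given states with those of $L(\mathbb Q)$ on all small sets that do not contain $I$. On the remaining small sets, take the states of $L(\mathbb Q)$. □

**Proof of theorem 2.7, (d)⇒(c):** By theorem 5.4 we may start with a reduced model $L$. A *local ordering* $\lambda$ of a set assigns a linear order to each of its small subsets, with no consistency required. Fix a countably infinite set $U$ of auxiliary points.

For every local ordering $\lambda$ of a finite set $I$ we construct a standard system $\Sigma_\lambda$ on $I\cup U$. The construction will commute with restriction to subsets of $I$, and with bijections $I\to I'$ extended by the identity on $U$. We use induction on $|I|$.

If $I$ is small, then $\lambda$ includes a linear order of $I$, and so has no nontrivial automorphism. For one $\lambda$ in each isomorphism class, choose $\Sigma_\lambda$ by lemma 6.3, extending the systems already constructed for proper subsets. Transport it to the other members of the class along the unique isomorphisms.

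If $I$ is not small, let $\Sigma_\lambda$ be the union of the systems for proper subsets. No small set contains $I$, so lemma 6.3 adds no states, and shows that this union is standard.

Now define a block model. A state on $I$ is a pair $(\lambda,\sigma)$, where $\lambda$ is a local ordering of $I$ and $\sigma$ is a state of $\Sigma_\lambda$ on $I$. Its weight is $p(\sigma)/|I|!$, and its visible structure is that of $\sigma$. This definition is compatible with all injections. On a finite domain, the model chooses a uniformly random local ordering $\lambda$ and then runs $\Sigma_\lambda$ on that domain. Every $\Sigma_\lambda$ is standard, so the visible distribution is $P$. □

The proof identifies what order-free RBNs lack. Suppose a local network receives, as input relations, independent uniformly random orders of the small sets. It can then run $\Sigma_\lambda$ as in lemma 2.5, storing the state of each set on the tuple that lists the set in its own order. With this one addition, and real constants, local networks define every exchangeable distribution of finite connection rank.

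## 7 RELATED WORK AND CONCLUSION

Connection matrices and their algebras were introduced by Freedman, Lovász and Schrijver (2007). They characterized homomorphism numbers into weighted graphs by positive semidefiniteness and exponentially bounded rank. Lovász and Schrijver (2008) generalized the method beyond graphs. Lovász and Szegedy (2010) showed that, for normalized, multiplicative and reflection positive graph parameters, finite rank of the second connection matrix already gives a finite model. Theorem 2.7 is a counterpart of these results for random structures of any arity. It has to accommodate hidden states on pairs and larger sets that are shared between atoms, and lemmas 4.1(d), 4.2 and 4.3 serve this purpose.

For weighted graphs, uniqueness of twin-free models is due to Lovász (2006). General uniqueness theorems for exchangeable arrays and hypergraph limits (Kallenberg 2005, Elek & Szegedy 2012) relate equivalent representations by measure preserving transformations of continuous spaces. Lemma 5.3 is a finite relative of these theorems. Its couplings resemble probabilistic bisimulations (Larsen & Skou 1991).

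Several other ideas are borrowed. Random choice of representatives, Ramsey's theorem, and the need for an order appear together in Austin and Tao (2010). Random local orderings are used by Crane and Towsner (2018). The correction of one face at a time in lemma 6.2 follows Moore's proof that simplicial groups are Kan complexes (see May 1967).

In statistical relational learning, Jaeger and Schulte (2020) characterized projective families of distributions using continuous latent variables. Weitkämper (2022) characterized the projective families defined by generalised probabilistic logic programs when all relations are observed. He builds on a layered construction of Ronel and Vencovská, which is essentially the fully visible case of our block models.

We have given an intrinsic criterion for an exchangeable random structure to have a finite description with hidden relations, and shown that the smallest ordered description is unique. For RBNs without any means of breaking ties, the criterion is necessary but, by example 2.8, not sufficient. We make no uniqueness claim for the order-free block models of section 6, and have not tried to optimize the number $5k$.
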